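\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\inj}{\operatorname{inj}}

\begin{document}

\title{Motif Peeling in Graphs of Bounded Arboricity:\\ Parallel Algorithms and a Conditional Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peeling finds dense subgraphs by repeatedly removing the vertices or edges that lie in the fewest copies of a fixed pattern $H$. For butterflies, it gives the tip and wing decompositions. In graphs of bounded arboricity, many patterns can be counted in near-linear time even when they have far more than linearly many copies. In this paper, we study which connected patterns can also be peeled in near-linear time.

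Call $H$ \emph{obstructed} if it has an induced subgraph that is a disjoint union of paths with four edges in total. If $H$ has $k$ vertices and is not obstructed, we compute all vertex and edge core numbers exactly and deterministically in $\tO(\alpha^{k-2}m)$ work and $\tO(\rho)$ span, where $m$ is the number of edges, $\alpha$ is the arboricity, and $\rho$ is the number of peeling rounds. This covers all bicliques, and all connected patterns on at most five vertices except the five-vertex path.

For every obstructed pattern, we show that vertex peeling cannot be done in $f(\alpha)m^{7/6-\varepsilon}$ time, unless triangles can be detected in truly subquadratic time in $n$-vertex graphs of maximum degree $\sqrt n$. Under this hypothesis, the classification of vertex peeling is complete, and peeling can be polynomially harder than counting. For edge peeling, we prove the same classification under the triangle conjecture when the input may give each edge an additive initial score.
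\end{abstract}

\section{Introduction}

Small patterns, or motifs, are a standard tool for locating dense regions of a large network. One scores each vertex or edge by the number of copies of the pattern that contain it, removes those of lowest score, and repeats. This process is called \defn{peeling}. It gives the core decomposition when the pattern is an edge, and the truss decomposition when it is a triangle. When the pattern is a butterfly (a $4$-cycle), it gives the tip and wing decompositions of a bipartite graph~\cite{SP18,Zou16}. Peeling by general patterns is used for densest subgraph discovery~\cite{Fang19,Sar21}.

Real networks tend to have small arboricity $\alpha$, and counting is well understood in this setting. Butterflies can be counted in $O(\alpha m)$ time~\cite{CN85}. For bounded $\alpha$, every pattern on at most five vertices can be counted in near-linear time~\cite{BPS20}, and Bera \emph{et al.}~\cite{BGLSS22} classify all patterns with this property under the triangle conjecture.

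Peeling has lagged behind. Shi and Shun~\cite{SS20} count butterflies in parallel in $O(\alpha m)$ expected work, but their peeling bounds can be quadratic in $m$ even when $\alpha=2$. Lin \emph{et al.}~\cite{LRGL25} later showed how to compute the wing decomposition sequentially without visiting every butterfly. For general patterns, existing algorithms enumerate copies, and a graph of arboricity $3$ can already have $\Theta(m^3)$ copies of $K_{3,3}$. This raises the question of whether every pattern that is easy to count is also easy to peel.

We show that the answer is governed by five small graphs. Let $P_j$ be the path on $j$ vertices, and let $+$ denote disjoint union. A pattern is \defn{obstructed} if it contains one of
\[
P_5,\qquad P_4+P_2,\qquad P_3+P_3,\qquad P_3+P_2+P_2,\qquad P_2+P_2+P_2+P_2
\]
as an induced subgraph, and \defn{unobstructed} otherwise. Unobstructed patterns include all complete multipartite graphs, all split graphs, and all graphs on at most five vertices other than $P_5$.

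For every connected unobstructed pattern on $k$ vertices, we peel vertices or edges exactly in $\tO(\alpha^{k-2}m)$ work, with polylogarithmic span per peeling round (Theorem~\ref{thm:alg}). We write each score as a polynomial in shared counters that are cheap to maintain, and evaluate it only polylogarithmically many times. This polynomial has negative terms, so a change in a counter need not indicate a change in the score. We therefore use a second polynomial, with no negative terms, to decide when to evaluate the first.

For every connected obstructed pattern, we reduce triangle counting in general graphs to peeling in graphs of bounded arboricity. A near-linear vertex peeling algorithm for any one such pattern would count triangles in graphs of maximum degree $\sqrt n$ in $O(n^{7/4+\delta})$ time for every $\delta>0$ (Theorem~\ref{thm:plain}). Even detection is conjectured to require $n^{2-o(1)}$ time in these graphs~\cite{ABKZ22}. The main difficulty is that peeling chooses its own removal order. We give a construction that forces a prescribed order for an arbitrary obstructed pattern, without weights or colors. If the input may specify additive initial scores, which we call priors, then the order is easy to force. In that case we obtain lower bounds for both vertex and edge peeling from the conjecture used for counting (Theorem~\ref{thm:priors}). We do not prove a general lower bound for edge peeling without priors.

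Our contributions are the following.
\begin{enumerate}[label=(\textbf{\arabic*})]
\item Deterministic parallel algorithms for exact vertex and edge peeling by every connected unobstructed pattern, with near-linear work when the arboricity is bounded.
\item Conditional superlinear lower bounds for every other connected pattern, for vertex peeling and for edge peeling with priors.
\item A conditional separation of peeling from counting. The path $P_5$ is easy to count, and it is the unique smallest connected pattern that is hard to peel.
\end{enumerate}

\section{Preliminaries}

\myparagraph{Graph Notation}
The input $G$ is a simple undirected graph with $n$ vertices, $m$ edges, and arboricity $\alpha$. We assume $n=O(m)$. The pattern $H$ is a fixed connected graph with $k\ge2$ vertices. A \defn{copy} of $H$ is a subgraph isomorphic to $H$, not necessarily induced. An \defn{embedding} is an injective homomorphism, so each copy corresponds to $|\operatorname{Aut}(H)|$ embeddings. We write $\hom(F,G)$ and $\inj(F,G)$ for the numbers of homomorphisms and embeddings. A graph is \defn{$P_5$-free} if it has no induced $P_5$. We let $(x)_j=x(x-1)\cdots(x-j+1)$.

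For a partition $\pi$ of $V(F)$ into independent sets, the \defn{quotient} $F/\pi$ is the simple graph obtained by merging each block into one vertex. M\"obius inversion gives~\cite[Section 5.2.3]{Lov12}
\begin{equation}\label{eq:mobius}
\inj(F,G)=\sum_\pi\mu(\pi)\hom(F/\pi,G),\qquad \mu(\pi)=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!.
\end{equation}
The same identity holds if the image of one vertex or edge is prescribed on both sides.

\myparagraph{Core Numbers}
An \defn{element} is a vertex in vertex peeling and an edge in edge peeling. The \defn{score} of an element $e$ in a set $A$ of elements is the number of copies of $H$ that contain $e$ and have all their elements in $A$. In the version \defn{with priors}, the input also gives each element a nonnegative $O(\log m)$-bit integer that is added to its score. The \defn{core number} of $e$ is the maximum, over sets $A$ containing $e$, of the minimum score in $A$. The peeling problem is to compute all core numbers.

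Parallel peeling keeps a level $\kappa$, initially $0$. Each round raises $\kappa$ to the minimum remaining score if that is larger, and removes all elements of score at most $\kappa$. Each removed element $e$ has core number $\kappa$. Indeed, the set that remained when the level reached $\kappa$ gives the lower bound. Conversely, in any set containing $e$, a member that is removed first has score at most $\kappa$. We let $\rho$ be the number of rounds.

\myparagraph{Model of Computation}
We use the work-span model with $O(\log m)$-bit words. The notation $\tO$ hides factors polylogarithmic in $m$, and hidden constants and exponents may depend on $H$.

\myparagraph{Parallel Primitives}
We use sorting, prefix sums, and batch operations on balanced search trees~\cite{BFS16}. Each can be done deterministically with $\tO(1)$ work per item and $\tO(1)$ span.

\myparagraph{Hardness Assumptions}
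The \defn{triangle conjecture}~\cite{AV14} states that, for some $\gamma>0$, detecting a triangle in an $m$-edge graph requires $\Omega(m^{1+\gamma})$ expected time. The \defn{$\sqrt n$-degree hypothesis}~\cite{ABKZ22} states that detecting a triangle in an $n$-vertex graph of maximum degree at most $\sqrt n$ requires $n^{2-o(1)}$ time, even with randomization. Related lopsided triangle problems have recently been sped up~\cite{AV26}, so we state our lower bounds as explicit reductions. To rule out near-linear peeling, it is enough that the exponent in the second hypothesis is larger than $7/4$.

\section{Peeling Framework}

In this section, we explain the role of the five obstructions and describe the interface between counting and peeling. Section~\ref{sec:alg} implements the counting side, and Section~\ref{sec:bucket} implements the peeling side.

\subsection{Obstructions}

\begin{lemma}\label{lem:obs}
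If $H$ is obstructed, then some induced subgraph of $H$ has $P_5$ as a quotient. If $H$ is unobstructed, then every quotient of $H$ is $P_5$-free.
\end{lemma}
\begin{proof}
For the first claim, glue the paths of an obstruction end to end.

For the second, suppose that a quotient has an induced $P_5$. Then $H$ has disjoint independent sets $B_0,\dots,B_4$ such that there is an edge between $B_i$ and $B_j$ exactly when $|i-j|=1$. Choose such sets of minimum total size, and choose an edge $e_i$ between $B_{i-1}$ and $B_i$ for $1\le i\le4$. By minimality, every such choice of four edges covers all vertices of the five sets.

Suppose there is a second edge $e'$ between $B_{i-1}$ and $B_i$. After reversing the indices if necessary, its endpoint $v$ in $B_i$ differs from the endpoint $v_0$ of $e_i$. Since $v$ is covered, $i<4$ and $v$ is the endpoint of $e_{i+1}$ in $B_i$. Replacing $e_i$ by $e'$ now leaves $v_0$ uncovered, a contradiction. Thus the five sets induce exactly the edges $e_1,\dots,e_4$, and these form an obstruction.
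\end{proof}

\subsection{Counter systems}

A \defn{counter} is a nonnegative $O(\log m)$-bit integer that never increases as elements are removed. A \defn{monomial} is a product of at most $k$ counters. A \defn{counter system} with \defn{overhead} $\Lambda$ gives each element $e$ two expressions.
\begin{enumerate}[label=(\textbf{\arabic*})]
\item The \defn{exact expression} is a linear combination of monomials with constant rational coefficients. Its value is the number of remaining copies that contain $e$.
\item The \defn{proxy} is a sum of monomials. It counts the same copies, each with a fixed multiplicity between $1$ and $\Lambda$.
\end{enumerate}
The system has \defn{size} $W\ge m$ if it has $O(W)$ counters and monomials in total, and can be built and maintained under batches of removals in $\tO(W)$ total work. Construction and each batch must take $\tO(1)$ span, and each batch must report the counters that changed.

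Removing one element may change many scores, even if it changes few counters. The following lemma, proved in Section~\ref{sec:bucket}, shows that we do not have to pay for these score changes individually.

\begin{lemma}\label{lem:engine}
Given a counter system of size $W$ and overhead $\Lambda$, all core numbers, with or without priors, can be computed deterministically in $\tO(\Lambda W)$ work and $\tO(\rho)$ span.
\end{lemma}

\section{Peeling Algorithms}\label{sec:alg}

We now build counter systems for unobstructed patterns. We split homomorphisms by orientation and by source, following Bressan~\cite{Bre21}. For $P_5$-free graphs, the resulting joins turn out to be hierarchical. Our counters are then those used for hierarchical queries by Berkholz \emph{et al.}~\cite{BKS17}.

\subsection{Preprocessing}

We repeatedly remove all vertices of $G$ whose degree is at most twice the current average, and orient each edge from its earlier endpoint to its later one, breaking ties by index~\cite{BE10}. This takes $O(\log n)$ steps and gives an acyclic orientation with out-degree at most $4\alpha$. The orientation stays fixed during peeling.

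Each homomorphism from a graph $F$ to $G$ induces a unique acyclic orientation of $F$. Given such an orientation, a \defn{source} is a vertex with no incoming arc. We let $A(u)$ be the set of sources from which $u$ can be reached.

\begin{lemma}\label{lem:laminar}
If $F$ is $P_5$-free, then any two sets $A(x)$ and $A(y)$ are nested or disjoint.
\end{lemma}
\begin{proof}
Suppose that $r\in A(x)\setminus A(y)$, $s\in A(x)\cap A(y)$, and $t\in A(y)\setminus A(x)$. Let $X$ and $Y$ be the sets of all vertices that can reach $x$ and $y$, respectively. Both induce connected subgraphs and contain $s$, so $F[X\cup Y]$ is connected.

Both sets are closed under taking in-neighbors, so no edge joins $X\setminus Y$ to $Y\setminus X$. All arcs at $r$ leave $r$, so $r$ has no neighbor in $Y$. Similarly, $t$ has no neighbor in $X$. Consider a shortest path from $r$ to $t$ in $F[X\cup Y]$. Its second vertex is in $X\setminus Y$, its second-to-last vertex is in $Y\setminus X$, and a vertex of $X\cap Y$ lies between them. This is an induced path with at least five vertices.
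\end{proof}

\subsection{Homomorphism counters}

In the next lemma, each vertex of $F$ may have a fixed list of permitted images, and only homomorphisms that respect the lists are counted.

\begin{lemma}\label{lem:counters}
Let $F$ be a connected $P_5$-free graph with between $2$ and $k$ vertices. For every element $f$ of $F$ and $e$ of $G$, the number of homomorphisms from $F$ to the remaining graph that send $f$ to $e$ is a sum of monomials. There are $O(\alpha^{k-2}m)$ monomials and counters in total. The counters, and the total number of homomorphisms, can be built and maintained in $\tO(\alpha^{k-2}m)$ total work and $\tO(1)$ span per batch.
\end{lemma}
\begin{proof}
We treat each acyclic orientation of $F$ separately and add the results. By Lemma~\ref{lem:laminar}, the distinct sets $A(u)$ form a forest under inclusion. Every arc $u\to v$ has $A(u)\subseteq A(v)$ and $F$ is connected, so this forest is a tree. Its leaves are the singletons $\{s\}=A(s)$ of the sources, and each internal node is partitioned by its children.

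For a node $B$, let $R_B=\{u:A(u)\supseteq B\}$. Then $R_{\{s\}}$ is the set of vertices reachable from $s$, and every vertex and edge of $F$ lies inside some $R_{\{s\}}$. If sources $s$ and $s'$ belong to different children of $B$, then
\begin{equation}\label{eq:overlap}
R_{\{s\}}\cap R_{\{s'\}}=R_B.
\end{equation}

A \defn{record} at $s$ is a map $\varphi:R_{\{s\}}\to V(G)$ that respects the lists and sends arcs to arcs. We list the records by choosing the image of one arc leaving $s$, and then extending along outgoing arcs. There are $O(\alpha^{k-2}m)$ of them. A record is \defn{live} if all elements that it uses remain. A homomorphism with the given orientation is exactly a family of live records, one per source, that agree on their overlaps.

Let $w(\{s\},\varphi)$ be $1$ if $\varphi$ is a live record and $0$ otherwise. For an internal node $B$, a child $C$ of $B$, and a map $\psi$ on $R_B$, define
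\[
z(C,\psi)=\sum_{\varphi:\ \varphi|_{R_B}=\psi}w(C,\varphi),
\qquad
w(B,\psi)=\prod_{C\text{ child of }B}z(C,\psi),
\]
where $\varphi$ ranges over maps on $R_C$. By~\eqref{eq:overlap} and induction, $w(B,\psi)$ counts the consistent families of live records at the sources in $B$ that restrict to $\psi$. The total number of homomorphisms is the sum of $w$ at the root. The number that extend a record $\varphi$ at $s$ is
\[
w(\{s\},\varphi)\prod_{B}\ \prod_{C}z(C,\varphi|_{R_B}),
\]
where $B$ ranges over the proper ancestors of $\{s\}$, and $C$ over the children of $B$ that do not contain $s$. These sets $C$ are disjoint, so there are at most $k$ factors. For each element $f$, we fix a source $s$ such that $f$ lies inside $R_{\{s\}}$, and sum this monomial over the records with $\varphi(f)=e$. Each record is used $O(1)$ times.

We store only the counters indexed by restrictions of records, since all others are always zero. A record dies at most once, and its death affects $O(k)$ counters along one path of the tree. We process a batch from the leaves to the root, combining changes by sorting and prefix sums.
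\end{proof}

\subsection{Exact expressions and proxies}

Let $H$ be unobstructed. By Lemma~\ref{lem:obs}, we can apply Lemma~\ref{lem:counters} to every quotient of $H$. For the exact expression of $e$, we use~\eqref{eq:mobius} with an element $f$ of $H$ mapped to $e$, sum over $f$, and divide by $|\operatorname{Aut}(H)|$.

For the proxy, we use color coding~\cite{AYZ95}. Name the vertices of $G$ by $\lceil\log_2 n\rceil$-bit strings. Consider all colorings $\chi:V(G)\to V(H)$ that depend on at most $k-1$ bit positions. There are $\Lambda=O(\log^{k-1}n)$ of them. Any $k$ distinct strings are distinguished by at most $k-1$ positions. Hence, for every embedding $\varphi$, one of these colorings makes $\chi\circ\varphi$ the identity.

For each $\chi$, we apply Lemma~\ref{lem:counters} to $H$ with the lists $\chi^{-1}(u)$. The lists are disjoint, so every homomorphism counted is injective. The proxy of $e$ is the sum of these counts over all $\chi$ and all elements $f$ mapped to $e$. Each copy containing $e$ is counted a fixed number of times between $1$ and $\Lambda$.

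We now have a counter system of size $\tO(\alpha^{k-2}m)$ and overhead $\tO(1)$. Lemma~\ref{lem:engine} gives the following bounds.

\begin{theorem}\label{thm:alg}
For every fixed connected unobstructed pattern on $k\ge2$ vertices, vertex peeling and edge peeling, with or without priors, can be performed exactly and deterministically in $\tO(\alpha^{k-2}m)$ work and space and $\tO(\rho)$ span.
\end{theorem}

\subsection{Butterflies}

Butterflies have a smaller counter system. Order the vertices by decreasing degree, and keep the wedges ($2$-edge paths) whose earliest vertex is an endpoint. There are $O(\alpha m)$ such wedges, and every butterfly is a unique pair of them with the same endpoints~\cite{CN85,SS20}. We keep a liveness bit for each wedge. For each pair of endpoints with $t$ live wedges, we keep the counters $\max(t-1,0)$ and $\binom t2$.

A wedge contributes its bit times the first counter to its center and to its two edges. A pair of endpoints contributes the second counter to both endpoints. These expressions have no negative terms, so they are their own proxies. To peel only one side of a bipartite graph, we give the other side a prior that exceeds the number of butterflies. Lemma~\ref{lem:engine} therefore computes tip and wing numbers in $\tO(\alpha m)$ work and $\tO(\rho)$ span. The sequential wing case is essentially the result of Lin \emph{et al.}~\cite{LRGL25}.

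\section{Parallel Bucketing with Implicit Scores}\label{sec:bucket}

In this section, we prove Lemma~\ref{lem:engine}. We adapt distributed threshold tracking~\cite{CMY11,QGT16} to products of counters and to proxies, and combine it with a radix heap~\cite{AMOT90}. Let $W_e$ be one plus the number of monomials in the two expressions of $e$, so that $\sum_eW_e=O(W)$.

\subsection{Watching a threshold}

A \defn{watch} on $e$ with integer threshold $\theta$ reports as soon as a batch makes the score of $e$ less than $\theta$. Let $q$ be the number of monomials in the proxy of $e$. We assume $q\ge1$, since otherwise the score never changes.

The watch runs in phases. A phase begins by evaluating the score $x$ exactly. If $x<\theta$, the watch reports. Otherwise, we set $\Delta=x-\theta+1$ and $\eta=\Delta/(2qk)$, set a tally to zero, and arm every monomial of the proxy as follows.

Let $c_1,c_2,\dots$ be the current values of the factors of the monomial. If one is zero, the monomial stays zero and we ignore it. Otherwise, for later values $c_i'\le c_i$, let $\delta_i=(c_i-c_i')\prod_{j\ne i}c_j$. Then
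\begin{equation}\label{eq:drop}
\max_i\delta_i\ \le\ \prod_ic_i-\prod_ic_i'\ \le\ \sum_i\delta_i.
\end{equation}
The monomial \defn{fires} when some $\delta_i$ exceeds $\eta$. This is a threshold condition on the single counter $c_i'$, and we store it in a search tree belonging to that counter.

After a batch, we extract the crossed thresholds from the trees of the changed counters. For each monomial that fired, we add its decrease since it was last armed to the tally, and arm it again. If the tally is now at least $\Delta/2$, we start a new phase.

\begin{lemma}\label{lem:watch}
A watch is correct, and takes $\tO(\Lambda W_e)$ work in total and $\tO(1)$ span per batch.
\end{lemma}
\begin{proof}
After a batch is processed, \eqref{eq:drop} shows that the decrease of the proxy not yet in the tally is at most $qk\eta=\Delta/2$. If the phase continues, the proxy has therefore decreased by less than $\Delta$. The score decreases no more than the proxy, so it is still at least $\theta$.

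By~\eqref{eq:drop}, each firing adds more than $\eta$ to the tally. A phase thus has at most $qk$ firings before its last batch and at most $q$ in that batch, and it costs $\tO(W_e)$ work. When a phase ends, the proxy has decreased by at least $\Delta/2$, so the score has decreased by at least $\Delta/(2\Lambda)$. Since $\Delta$ is a positive integer of $O(\log m)$ bits, there are $O(\Lambda\log m)$ phases. Each batch uses $O(1)$ stages of parallel primitives.
\end{proof}

\subsection{Application to bucketing}

An element is \defn{ready} if its score is at most the level $\kappa$. Otherwise, it belongs to bucket $j$, where $j$ is the highest bit in which its score differs from $\kappa$. Bucket $j$ is the interval $[\theta_j,\theta_j+2^j)$, where $\theta_j$ is obtained from $\kappa$ by setting bit $j$ and clearing the lower bits. Buckets with smaller indices hold smaller scores. We keep a watch with threshold $\theta_j$ on each element of bucket $j$. When the watch reports, the element becomes ready or moves to a lower bucket.

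If no element is ready at the start of a round, we evaluate all scores in the lowest nonempty bucket $j$ and set $\kappa$ to their minimum. Every element of that bucket becomes ready or moves to a lower bucket. Higher buckets are unaffected, because $\kappa$ changes only in bits $0,\dots,j$. We then remove the ready elements, update the counters, and process the watches.

Each element visits $O(\log m)$ buckets. By Lemma~\ref{lem:watch}, the total work is $\tO(\Lambda W)$, and each round has $\tO(1)$ span. This proves Lemma~\ref{lem:engine}.

\section{Lower Bounds}\label{sec:lower}

Throughout this section, $H$ is connected and obstructed. We first show that one can count triangles by observing how many copies of $H$ are destroyed by a prescribed sequence of removals. We then make these numbers appear as core numbers.

We write $J[b]$ for the graph obtained from $J$ by replacing each vertex with $b$ independent twins. We write $K_c\vee J$ for $J$ together with a $c$-clique that is adjacent to all of $J$.

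\subsection{Counting triangles by removing leaves}

Let $\Gamma$ be a loopless multigraph, and let $T_1,T_2,\dots$ be subsets of its vertices. Form $\Gamma^*$ by subdividing each edge once and attaching two new \defn{leaves} to $x$ for every pair $(j,x)$ with $x\in T_j$. We remove these leaves in increasing order of $j$, in two passes for each $j$. Each pass removes one leaf at every vertex of $T_j$. Let $\Gamma_i^*$ be the graph after $i$ removals.

The next lemma uses the homomorphism expansion technique of~\cite{CDM17,BGLSS22}.

\begin{lemma}\label{lem:extract}
There is a constant $c_0$ such that the following holds for every constant $c\ge c_0$. Given the differences
\[
\inj(H,K_c\vee\Gamma_i^*[b])-\inj(H,K_c\vee\Gamma_{i+1}^*[b])
\]
for all $i$ and all $1\le b\le k$, we can compute the number of edges of $\Gamma$ inside every $T_j$ in time near-linear in the size of $\Gamma^*$. The same holds if the removed leaves are kept in $\Gamma_i^*$ as isolated vertices.
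\end{lemma}
\begin{proof}
Let $U$ be the set of pattern vertices mapped outside the clique. By~\eqref{eq:mobius},
\[
\inj(H,K_c\vee J[b])=\sum_{U\subseteq V(H)}(c)_{k-|U|}\sum_\pi\mu(\pi)\,b^{|\pi|}\hom(H[U]/\pi,J).
\]
The given differences are polynomials in $b$ of degree at most $k$ with no constant term. We interpolate to find their coefficients of $b^5$, which involve exactly the quotients with five vertices.

By Lemma~\ref{lem:obs}, $P_5$ is one of these quotients. The coefficient of $\hom(P_5,J)$ is a polynomial in $c$. Its terms of highest degree come from the smallest sets $U$ for which $P_5$ is a quotient of $H[U]$, and all of them have the sign $(-1)^{|U|-5}$. This coefficient is therefore nonzero for all large $c$.

Every other five-vertex graph has $P_5$-free components. Since $\Gamma^*$ has arboricity at most $2$, Lemma~\ref{lem:counters} gives its homomorphism counts into all $\Gamma_i^*$ in near-linear total time. After subtracting these, we know the successive differences of $\hom(P_5,\Gamma_i^*)$.

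Let $d_0(x)$ be the degree of $x$ in $\Gamma$, let $d(x)$ be its degree in $\Gamma_i^*$, and let $Z=\sum_{xy\in E(\Gamma)}d(x)d(y)$. Summing over the image $v$ of the middle vertex gives
\[
\hom(P_5,\Gamma_i^*)=\sum_v\Bigl(\sum_{u\in N(v)}\deg(u)\Bigr)^2
=2Z+\sum_{x\in V(\Gamma)}\bigl(d(x)^3+(d(x)+d_0(x))^2\bigr).
\]
The last sum is easy to maintain, so we know the successive differences of $Z$.

Each pass for $T_j$ lowers $d(x)$ by one for all $x\in T_j$. The term of an edge with at most one endpoint in $T_j$ decreases by the same amount in both passes. The term of an edge inside $T_j$ decreases by two more in the first pass than in the second. Comparing the two passes gives the answer.
\end{proof}

If the sets $T_j$ are the vertex neighborhoods of a simple graph $\Gamma$, then these answers add up to three times the number of triangles.

\subsection{Peeling with priors}

Let $\Gamma$ be a simple graph with $m$ edges, and let the sets $T_j$ be its neighborhoods. The graph $K_{c_0}\vee\Gamma^*[b]$ has $O(m)$ edges and bounded arboricity. For vertex peeling, list the $b$ twins of each leaf in removal order. For edge peeling, list the $b^2$ edges that replace each leaf edge.

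Let $R$ exceed the total number of copies of $H$. Give the $j$th listed element the prior $jR$, and give all unlisted elements a larger multiple of $R$. The listed elements are then peeled in order. The core number of the $j$th is $jR$ plus the number of copies that its removal destroys. These numbers give the differences needed in Lemma~\ref{lem:extract}, and we obtain the following reduction.

\begin{theorem}\label{thm:priors}
Let $H$ be connected and obstructed. Suppose that vertex peeling with priors or edge peeling with priors can be performed in $f(\alpha)m^{1+\varepsilon}$ time, for some function $f$ and some $\varepsilon\ge0$. Then triangles can be counted in arbitrary $m$-edge graphs in $\tO(m^{1+\varepsilon})$ time. Under the triangle conjecture, neither problem has an $f(\alpha)m^{1+o(1)}$-time algorithm.
\end{theorem}

\subsection{Vertex peeling without priors}

We now force the removal order using only the graph. The idea is to add many filler vertices, which dominate all scores, and to divide them into classes of slightly different sizes. The digits of a leaf's position in the removal order determine which classes lie near it. At the end, we cancel the contribution of all added vertices by interpolation.

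\subsubsection{Construction}

Let $\beta$ be the independence number of $H$, and let $r=k-\beta\ge1$. Every obstruction has three independent vertices, so $\beta\ge3$.

Assume that $\Gamma$ has $n$ vertices and is $D$-regular with $1\le D\le n$, and that each vertex has at most $\tau$ leaves, where $\tau\ge1$. Fix a positive integer $L$, and set
\[
N=nD+n\tau^2,\qquad M=\lceil(kn\tau)^{1/L}\rceil,\qquad g_\ell=\tau M^{2k+1}(3M)^\ell\quad(0\le\ell<L),
\]
\[
N_1=N+Mg_{L-1},\qquad N_0=M^{k+1}N_1.
\]
The construction also has positive integer parameters $a\le2k$, $b\le k$, and $c$, and a sign $\sigma\in\{-1,1\}$. We treat $L$ and $c$ as constants, and $o(1)$ refers to $M\to\infty$. Instances with bounded $M$ have bounded size and can be solved directly.

In $\Gamma^*[b]$, we call the twins of vertices of $\Gamma$ \defn{branch vertices}, the twins of the vertices placed on edges \defn{subdivision vertices}, and the twins of leaves \defn{probes}. There are at most $M^L$ probes. Number them consecutively in removal order, so that the last has number $M^L-1$. Let $p_i$ be probe number $i$, and write $i=\sum_\ell i_\ell M^\ell$ in base $M$.

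We obtain $G(a,b,c,\sigma)$ from $\Gamma^*[b]$ in three steps.
\begin{enumerate}[label=(\textbf{\arabic*})]
\item For each \defn{class} $(\ell,v)$ with $0\le\ell<L$ and $0\le v<M$, add $a$ \defn{selectors} and $a(N_0+\sigma vg_\ell)$ \defn{fillers}. Join every selector to every filler of the same class.
\item For each $i$ and $\ell$, join $p_i$ to the selectors of class $(\ell,i_\ell)$. We say that $p_i$ \defn{selects} these $L$ classes.
\item Add a clique $K$ on $(a+1)c$ vertices. Join $c$ of its vertices to all vertices outside $K$. Join the other $ac$ to all vertices outside $K$ except the probes.
\end{enumerate}
Setting $a=0$ would give exactly $K_c\vee\Gamma^*[b]$.

Since $M^L=O(n\tau)$, the number of vertices is
\begin{equation}\label{eq:size}
S=\Theta(MN_0)=O(M^{3k+3}N)=O\bigl(N^{1+(3k+3)/L}\bigr),
\end{equation}
and only $O(N)$ of them are not fillers. We call the probes, subdivision vertices, and fillers \defn{items}. Items are pairwise nonadjacent and have constant degree. Once they are removed, every remaining edge meets $K$. Thus the graph has constant arboricity and $O(S)$ edges.

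In the analysis, we also consider \defn{variants} of this graph. A variant may omit some probes. It may reattach each probe to the $b$ twins of a different vertex of $\Gamma$, as long as each vertex of $\Gamma$ carries at most $k\tau$ probes. It may also move fillers between classes, as long as every class has $aN_0+O(N_1)$ fillers. The next three lemmas hold in all variants, and all embeddings are embeddings of $H$.

\subsubsection{Estimating scores}

\begin{lemma}\label{lem:crude}
Fix $t\in\{1,2\}$ items. There are $O(S^{\beta-t})$ embeddings that use all of them. Of these, $O(NS^{\beta-t-1})$ use fewer than $\beta-t$ further fillers.
\end{lemma}
\begin{proof}
Call a pattern vertex \emph{free} if it is mapped to an item, or if it is mapped outside $K$ and none of its neighbors is mapped to an item. Selectors and branch vertices are pairwise nonadjacent, so the free vertices are independent, and there are at most $\beta$ of them. Given their images, every other vertex has $O(1)$ possible images. Apart from the $t$ fixed items, a free vertex has at most $S$ possible images, and $O(N)$ if its image is not a filler.
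\end{proof}

The next lemma shows that the structure of $\Gamma$ has little effect on the score of a probe.

\begin{lemma}\label{lem:reattach}
If two variants differ only in where the probes are attached in $\Gamma$, then the numbers of embeddings that use a given probe $p$ differ by $O(\tau M^kS^{\beta-2})$.
\end{lemma}
\begin{proof}
By~\eqref{eq:mobius}, it suffices to compare the numbers of homomorphisms from a quotient $F$ of $H$ that send a given vertex $h$ to $p$. The independence number of $F$ is at most $\beta$.

Fix which vertices of $F$ are mapped to $K$ or to selectors, and fix their images. For every other vertex, fix whether its image is a probe, a subdivision vertex, a branch vertex, or a filler. There are $O(M^k)$ cases. In each case, an unfixed vertex has a list of permitted images that is the same in both graphs. For a subdivision or branch vertex, the list is either empty or contains all vertices of that kind. We discard cases with an empty list or an impossible adjacency.

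The count is now a product over the components $C$ of the graph induced by $h$ and the unfixed vertices. Each component is a single vertex or is bipartite between items and branch vertices. Let $j(C)$ be the number of items in $C$ other than $h$, except that $j(C)=1$ if $C$ is a single branch vertex. The vertices counted here, together with $h$, are independent, so $\sum_Cj(C)\le\beta-1$. The factor of $C$ is $O(S^{j(C)})$. We claim that it is either equal in the two graphs or is $O(\tau S^{j(C)-1})$ in both.
\begin{itemize}
\item If $C$ has no probe, the factors are equal.
\item If $C$ has one probe and at most one other item, the factors are also equal. Each neighbor of the probe has $b$ possible images. If there is a subdivision vertex, it has $bD$ possible images by regularity, and each of its remaining neighbors has $2b$.
\item If $C$ has exactly two items and both are probes, the factor is $O(\tau)$ when $h\in C$ and $O(\tau S)$ otherwise.
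\item If $C$ has at least three items, explore it from one item, choosing $h$ if possible. Each further item has $O(D+\tau)$ possible images. Since $(D+\tau)^2=O(N)=O(S)$, two further items together contribute only $O(S)$. The factor is thus $O(S^{j(C)-1})$.
\end{itemize}
In each case, the two products are therefore equal or are both $O(\tau S^{\beta-2})$.
\end{proof}

We next measure the effect of moving one filler. Because embeddings are injective, moving a filler closer to a probe need not increase the score of the probe. We only need the effect to be nonzero and of known sign.

\begin{lemma}\label{lem:slope}
There is an integer $\lambda=\lambda(a,b,c,M)$, computable in $O(M^k)$ time, with the following property. Moving one filler from a class that a probe $p$ does not select to a class that it selects changes the number of embeddings that use $p$ by
\[
(\lambda+o(1))\,(aN_0)^{\beta-2}.
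\]
For fixed $a$, $b$, and $M\ge2$, the value $\lambda$ is a nonzero polynomial in $c$ of degree less than $k$.
\end{lemma}
\begin{proof}
Only embeddings that also use the moved filler $u$ are affected. By Lemma~\ref{lem:crude}, all but $O(NS^{\beta-3})=o(N_0^{\beta-2})$ of them use exactly $\beta-2$ further fillers. In such an embedding, the preimages of $p$, $u$, and these fillers form a maximum independent set $I$. Every other pattern vertex has a neighbor in $I$, so it is mapped to $K$, to a selector, or to one of the $b$ branch neighbors of $p$.

The \emph{scheme} of this embedding consists of $I$, the preimages $h$ and $h'$ of $p$ and $u$, the class of each other vertex of $I$, and the images of the $r$ vertices outside $I$. There are $O(M^{\beta-2})$ schemes. Each is shared by $(1+O(N_1/N_0))(aN_0)^{\beta-2}$ embeddings, and the errors add up to $o(N_0^{\beta-2})$. By symmetry, the number of schemes depends only on $a$, $b$, $c$, $M$, and whether $p$ selects the class of $u$. Let $\lambda$ be the number when it does minus the number when it does not. We compute $\lambda$ by listing the schemes.

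To study the dependence on $c$, let $Y$ be the set of vertices outside $I$ that are not mapped to $K$. Fix the whole scheme except for the images in $K$. Suppose that $x$ of the vertices mapped to $K$ are adjacent to $h$. The number of ways to finish is
\[
(c)_x\,\bigl((a+1)c-x\bigr)_{r-|Y|-x},
\]
which is a polynomial in $c$ of degree $r-|Y|$ with positive leading coefficient.

Schemes with $Y=\emptyset$ cancel in $\lambda$. Now let $Y=\{y\}$. If $y$ is not adjacent to $h'$, the class of $u$ is irrelevant and the schemes cancel. If $y$ is adjacent to $h'$, then it must be mapped to a selector of the class of $u$, and all its filler neighbors must lie in that class. These schemes cancel when $y$ is not adjacent to $h$. When $y$ is adjacent to both $h$ and $h'$, they exist exactly when $p$ selects the class of $u$. Hence $\lambda$ has degree exactly $r-1$, provided that some maximum independent set contains two vertices with a common neighbor.

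To find such a set, take any maximum independent set $I$. If it does not qualify, then the closed neighborhoods of its vertices partition $V(H)$. Since $H$ is connected, there is an edge $yy'$ with $y\in N(h)$ and $y'\in N(h')$ for distinct $h,h'\in I$. Then $(I\setminus\{h\})\cup\{y\}$ is a maximum independent set, and $y'$ is adjacent to its members $y$ and $h'$.
\end{proof}

\subsubsection{Forcing the order}

\begin{lemma}\label{lem:force}
There is a constant $c_1$, depending on $H$ and $L$, such that the following holds for every constant $c\ge c_1$ and all large $M$. Suppose that $\lambda\ne0$ and that $\sigma$ is the sign of $\lambda$. Then the core number of each probe in $G(a,b,c,\sigma)$ is the number of copies of $H$ that contain it after exactly the earlier probes are removed.
\end{lemma}
\begin{proof}
Let $d_i$ be the number of embeddings that use $p_i$ after the earlier probes are removed.

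\emph{The numbers $d_i$ increase.} Let $\ell$ be the highest digit in which $i$ and $i+1$ differ. All lower digits are $M-1$ in $i$ and $0$ in $i+1$. Let $Q$ be the set of probes $p_j$ with $\lfloor j/M^{\ell+1}\rfloor>\lfloor i/M^{\ell+1}\rfloor$. Let $G'$ and $G''$ be the variants with probe sets $Q\cup\{p_i\}$ and $Q\cup\{p_{i+1}\}$. Each omits at most $M^{\ell+1}$ of the probes that are present when $d_i$ or $d_{i+1}$ is counted. By Lemma~\ref{lem:crude}, these two numbers are within $O(M^{\ell+1}S^{\beta-2})$ of the corresponding counts in $G'$ and $G''$.

Rename the classes of $G'$ by exchanging $(\ell,i_\ell)$ with $(\ell,i_\ell+1)$, and $(\ell',M-1)$ with $(\ell',0)$ for every $\ell'<\ell$. This turns the digit string of $p_i$ into that of $p_{i+1}$. It permutes the digit strings of $Q$, because $Q$ consists of complete blocks of $M^{\ell+1}$ strings. The renamed graph thus differs from $G''$ only in where its probes are attached and in its class sizes.

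By Lemma~\ref{lem:reattach}, correcting the attachments changes the count by $O(\tau M^kS^{\beta-2})$. To correct the sizes, we move $\sigma ag_\ell$ fillers into the selected class for digit $\ell$, and $\sigma a(M-1)g_{\ell'}$ fillers out of the selected class for each digit $\ell'<\ell$. A negative number means a move in the opposite direction. We have $\sigma\lambda\ge1$ and
\[
(M-1)\sum_{\ell'<\ell}g_{\ell'}\le\frac{M-1}{3M-1}\,g_\ell\le\frac{g_\ell}{3}.
\]
By Lemma~\ref{lem:slope}, these moves increase the count by at least $(2/3-o(1))g_\ell N_0^{\beta-2}$. The other errors add up to
\[
O\bigl((M^{\ell+1}+\tau M^k)S^{\beta-2}\bigr)=O\bigl(\tau M^{2k+\ell}N_0^{\beta-2}\bigr)=o\bigl(g_\ell N_0^{\beta-2}\bigr).
\]
Therefore $d_{i+1}>d_i$.

\emph{All other vertices have larger scores.} Let $\Phi=\Theta(S)$ be the number of fillers. Let $\nu$ be the number of pairs $(I,h)$ in which $I$ is a maximum independent set of $H$ and $h\in I$. A vertex $v$ that is not a probe is adjacent to all of $K\setminus\{v\}$. We can map $h$ to $v$, the rest of $I$ to other fillers, and the remaining vertices to $K\setminus\{v\}$. So at least
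\[
(1-o(1))\,\nu\,\Phi^{\beta-1}(|K|-1)_r
\]
embeddings use $v$ and no probe.

A filler has degree $|K|+a$. A probe has degree $c+aL+b$, which is at most $0.6|K|$ for large $c$, since $|K|\ge2c$. Consider an embedding that uses $p_i$ and $\beta-1$ fillers. Each of its other $r$ vertices is adjacent to one of these, and at least one is a pattern neighbor of the preimage of $p_i$. By Lemma~\ref{lem:crude},
\[
d_i\le\nu\,\Phi^{\beta-1}\cdot0.6|K|(|K|+a)^{r-1}+O(NS^{\beta-2}).
\]
The last term is $o(\Phi^{\beta-1})$, and $0.6|K|(|K|+a)^{r-1}\le0.7(|K|-1)_r$ for large $c$. Thus every $d_i$ is smaller than the count for $v$.

\emph{The probes are peeled in order.} Suppose that exactly the probes before $p_i$ have been removed. A later probe $p_j$ is used by at least $d_j>d_i$ embeddings, and every vertex that is not a probe is also used by more than $d_i$. So $p_i$ is the unique vertex of minimum score. Since the $d_i$ increase, the level rises to this score and only $p_i$ is removed. The lemma follows by induction.
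\end{proof}

\subsubsection{Removing the added vertices}

By Lemma~\ref{lem:slope}, each of the $2k^2$ pairs $(a,b)$ has fewer than $k$ values of $c$ with $\lambda=0$. Among the first $2k^3$ integers that are at least $\max(c_0,c_1)$, we can therefore find one value $c$ for which $\lambda\ne0$ for all pairs. For each $b$, at least $k$ of the $2k$ values of $a$ give $\lambda$ the same sign $\sigma$. We peel $G(a,b,c,\sigma)$ for $k$ such values. By Lemma~\ref{lem:force}, this reveals every $d_i$ in each of these graphs.

Now fix $b$, $c$, $\sigma$, and $i$. The vertices outside $K_c\vee\Gamma^*[b]$ form sets of twins: the selectors of each class, the fillers of each class, and the $ac$ additional clique vertices. The size of each set is $a$ times a number that does not depend on $a$. Counting embeddings by how many vertices they use from each set expresses $d_i$ as a sum of products of falling factorials of these sizes. Hence $d_i$ is a polynomial in $a$ of degree at most $k-1$, and its value at $a=0$ counts the embeddings that avoid all these sets.

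We interpolate to find this value. Summing it over the $b$ probes of each leaf gives the differences needed in Lemma~\ref{lem:extract}. In total, we count the edges inside every $T_j$ using $k^2$ calls to vertex peeling, on graphs of constant arboricity whose size is given by~\eqref{eq:size}.

Finally, consider a simple graph with $n$ vertices and maximum degree at most $D$, where $1\le D\le n$. Form $\Gamma$ from two disjoint copies by joining the two copies of each vertex $x$ with $D-\deg(x)$ parallel edges. Then $\Gamma$ is $D$-regular. Take as sets the neighborhoods of the original graph, placed in the first copy, and assign each set to one of $\lceil\sqrt D\rceil$ groups at random. By a Chernoff bound, with high probability every vertex lies in $O(\sqrt D+\log n)$ sets of each group. We repeat the assignment until this holds.

We process each group separately, with $\tau=O(\sqrt D+\log n)$ and $N=O(nD\log^2n)$. The answers add up to three times the number of triangles. Taking $L$ large gives the following theorem.

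\begin{theorem}\label{thm:plain}
Let $H$ be connected and obstructed. Suppose that vertex peeling without priors can be performed in $f(\alpha)m^{1+\varepsilon}$ time, for some function $f$ and some $\varepsilon\ge0$. Then for every $\delta>0$, triangles can be counted in $n$-vertex graphs of maximum degree $D$ in expected time
\[
O\bigl(\sqrt D\,(nD)^{1+\varepsilon+\delta}\bigr).
\]
In particular, the $\sqrt n$-degree hypothesis implies that $\varepsilon\ge1/6$.
\end{theorem}

For the last claim, $D=\sqrt n$ gives the exponent $7/4+3(\varepsilon+\delta)/2$. This is less than $2$ if $\varepsilon<1/6$ and $\delta$ is small.

\section{Related Work}

Zou~\cite{Zou16} and Sar{\i}y\"uce and Pinar~\cite{SP18} introduce butterfly peeling. Wang \emph{et al.}~\cite{Wang20} give an index of size $O(\alpha m)$ with which edge peeling takes time proportional to the number of butterflies. Shi and Shun~\cite{SS20} and Lakhotia \emph{et al.}~\cite{LKP21} give parallel algorithms. The closest algorithmic work is that of Lin \emph{et al.}~\cite{LRGL25}, who use threshold tracking to avoid enumerating butterflies. We take from them the idea of using threshold tracking for peeling. General patterns additionally require products of counters and a way to handle negative terms.

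Fang \emph{et al.}~\cite{Fang19} define cores for general patterns and compute them by enumeration, with shortcuts for some special patterns. Sar{\i}y\"uce~\cite{Sar21} considers directed and labeled motifs, and Shi \emph{et al.}~\cite{SDS21} give parallel algorithms for clique peeling. Conte \emph{et al.}~\cite{CGMV20} prove conditional lower bounds for trussness in general graphs, where even detecting the pattern is believed to be hard. Our lower bounds also apply where the pattern can be counted in near-linear time.

For counting in graphs of bounded arboricity, Bressan~\cite{Bre21} gives a general algorithm. Bera \emph{et al.}~\cite{BGLSS22} show, under the triangle conjecture, that near-linear time is possible exactly when no quotient of the pattern has an induced cycle of length at least six. Our criterion for peeling replaces these cycles by $P_5$.

Dvo\v{r}\'ak and T\r{u}ma~\cite{DT13} maintain subgraph counts dynamically in classes of bounded expansion, which are more restricted than classes of bounded arboricity. Berkholz \emph{et al.}~\cite{BKS17} show that a hierarchical condition characterizes the conjunctive queries that can be counted with constant update time, under hypotheses that include online matrix-vector multiplication. Their lower bounds let an adversary choose the updates. In peeling, the input determines all updates, and Section~\ref{sec:lower} builds the required sequence into the graph.

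\section{Conclusion}

We have shown that every connected pattern that avoids five induced subgraphs can be peeled exactly with near-linear work in graphs of bounded arboricity. Under triangle detection hypotheses, no other connected pattern has this property for vertex peeling, or for edge peeling with priors. It remains open whether the same classification holds for edge peeling without priors, and whether the triangle conjecture alone suffices for vertex peeling without priors.

\end{document}
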